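# A short derivation of the AIC for the Lasso in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AIC for the Lasso in generalized linear models rests on a theorem of Ninomiya and Kawano (2016), which expresses the asymptotic bias of the fitted log-likelihood as a trace over the active set. We give a short, self-contained proof of this theorem and of the limiting distribution behind it. Subtracting the population optimality condition from the sample one gives a linear relation between two unknown vectors, and in each coordinate one of the two vanishes. The bias then follows from an exact identity. No convexity lemma or argmin theorem is needed. The original proof treats a certain strict inequality as automatic, although equality can occur. We show that the bias formula is true precisely when this inequality holds, and we find the correct value in the remaining case.

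**MSC subject classifications:** Primary 62J07, 62J12; secondary 62E20, 62F12.

**Keywords and phrases:** Asymptotic bias, information criterion, optimality condition, strict complementarity, transition point.

## 1. Introduction

Anyone who uses the Lasso (Tibshirani 1996) must choose the weight $\lambda$ of its $\ell_1$ penalty, and this choice determines which variables are retained. When the goal is prediction, one can follow Akaike (1973) and correct the fitted log-likelihood for its bias. In Gaussian linear regression with known variance, the number of nonzero estimated coefficients gives an exactly unbiased correction (Efron et al. 2004; Zou, Hastie and Tibshirani 2007). For generalized linear models with a penalty of order $n$, Ninomiya and Kawano (2016) obtained the limiting distribution of the estimator (their Theorem 1) and used it to express the asymptotic bias as a trace (their Theorem 2).

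Their proof follows Knight and Fu (2000) in studying the objective function as a random process. Convergence of the estimator comes from a convexity lemma (Andersen and Gill 1982; Pollard 1991). The objective is then expanded on two scales, $1/n$ and $1/\sqrt n$, and its minimizer is controlled by an argmin theorem and by an inequality of Hjort and Pollard (1993). Two further second-order expansions give the bias. Later work has built on this method: Umezu et al. (2019) extended the Hjort–Pollard inequality to treat nonconvex penalties of order $\sqrt n$, and Ninomiya (2021, 2022) treated Bayesian prediction and causal inference.

Here we prove both theorems from the optimality conditions, using one quadratic lower bound and one linearization. The ingredients have precedents.

- Reading the support of the Lasso from its optimality conditions is standard (Wainwright 2009). Javanmard and Montanari (2013) compare it with the support in the noiseless problem, and Vaiter et al. (2017) study its local stability for general losses.
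- The appendix of Ninomiya and Kawano (2016) contains a related sign argument, of the kind used by Fan and Li (2001). It is applied there only after the limiting distribution has been established.
- Linearized optimality conditions, and the non-normal limits they can produce, are classical in stochastic programming (Shapiro 1989; Dupačová 1991; King and Rockafellar 1993).
- Our identity for the bias is the samplewise form of the covariance formula of Efron (1986). Ninomiya (2021) notes the corresponding cancellation of quadratic Taylor terms.

None of these results is assumed below.

The published statements need one correction. Display (2) of Ninomiya and Kawano (2016) asserts a strict inequality, called (S) below, that does not follow from their conditions. We prove their theorems whenever (S) holds, and we prove that both are false whenever it fails. Our proof therefore covers every case in which they are true.

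Section 2 fixes the model. Sections 3 and 4 derive the limiting distribution and the bias. Section 5, on which those derivations do not depend, treats the failure of (S), and Section 6 compares the two proofs. Three elementary facts about the model are verified in the appendix.

## 2. Setting and assumptions

We keep the model and conditions of Ninomiya and Kawano (2016). Let

$$f(y;\theta)=\exp\{y^{\mathrm T}\theta-a(\theta)+b(y)\}$$

be a natural exponential family on $\mathbb R^r$ with natural parameter space $\Theta$. The function $a$ is smooth on the interior $\Theta^{\mathrm{int}}$, and its Hessian $a''$ is assumed to be positive definite there. The responses $y_1,\dots,y_n$ are independent with densities $f(\cdot\,;X_i\beta^*)$. Here the $X_i$ are fixed $r\times p$ matrices, and $\beta^*$ belongs to an open convex set $\mathcal B\subset\mathbb R^p$. We fix $\lambda>0$ and put

$$g_i(\beta)=\log f(y_i;X_i\beta),\qquad A_n(\beta)=\frac1n\sum_{i=1}^n a(X_i\beta),\qquad J_n(\beta)=A_n''(\beta).$$

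The conditions on the design are the following.

**(C1)** All $X_i$ belong to a compact set $\mathcal X$, and $X\beta\in\Theta^{\mathrm{int}}$ whenever $X\in\mathcal X$ and $\beta\in\mathcal B$.

**(C2)** For each $\beta\in\mathcal B$, the sequences $A_n(\beta)$, $A_n'(\beta)$ and $J_n(\beta)$ converge with error $\mathrm o(1/\sqrt n)$, and $J(\beta)=\lim J_n(\beta)$ is positive definite.

Define

$$s_n=\frac1{\sqrt n}\sum_{i=1}^nX_i^{\mathrm T}\{y_i-a'(X_i\beta^*)\},\qquad h_n(\beta)=A_n(\beta)-A_n(\beta^*)-A_n'(\beta^*)^{\mathrm T}(\beta-\beta^*).$$

Substitution gives

$$\sum_{i=1}^n\{g_i(\beta)-g_i(\beta^*)\}=\sqrt n\,s_n^{\mathrm T}(\beta-\beta^*)-nh_n(\beta).\tag{1}$$

The data thus enter only through a linear term. The function $h_n$ is nonrandom and convex, with Hessian $J_n$. By (C2) it has a pointwise limit $h$, and the last condition concerns this limit.

**(C3)** The function $h(\beta)+\lambda\|\beta\|_1$ has exactly one minimizer $\beta^{**}$ in $\mathcal B$.

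Fix a compact convex set $\mathcal K\subset\mathcal B$ with $\beta^*$ and $\beta^{**}$ in its interior, such as the convex hull of two small closed balls. We write $|\cdot|$ for the Euclidean norm and the associated operator norm. The following facts are proved in the appendix.

**(P1)** There are $\kappa,M>0$ such that $\kappa I\preceq J_n(\beta)\preceq MI$ and $|J_n(\beta)-J_n(\gamma)|\le M|\beta-\gamma|$ for all large $n$ and all $\beta,\gamma\in\mathcal K$.

**(P2)** The function $h$ is differentiable at $\beta^{**}$, and $h_n'(\beta^{**})=h'(\beta^{**})+\mathrm o(1/\sqrt n)$.

**(P3)** $s_n\xrightarrow{\mathrm d}s\sim\mathrm N(0,J(\beta^*))$.

## 3. Limiting distribution

The Lasso estimator $\hat\beta_\lambda$ minimizes $-\sum_i g_i(\beta)+n\lambda\|\beta\|_1$ over $\mathcal B$. It may be defined arbitrarily when there is no minimizer. By (1), it is equivalent to minimize the convex function

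$$F_n(\beta)=h_n(\beta)-s_n^{\mathrm T}\beta/\sqrt n+\lambda\|\beta\|_1.$$

If $\phi$ is differentiable at an interior minimizer $\beta$ of $\phi+\lambda\|\cdot\|_1$, one-sided derivatives along the coordinate axes show that $c=-\phi'(\beta)$ satisfies

$$|c_j|\le\lambda\ \text{ for all }j,\qquad c_j=\lambda\,\mathrm{sgn}(\beta_j)\ \text{ if }\beta_j\ne0.\tag{2}$$

From now on $c=-h'(\beta^{**})$, so that (2) holds for the pair $(\beta^{**},c)$. In particular, $\lambda\|\beta\|_1\ge c^{\mathrm T}\beta$ for every $\beta$, with equality at $\beta^{**}$. By (1) and (P2),

$$t_n\equiv\frac1{\sqrt n}\sum_{i=1}^ng_i'(\beta^{**})-\sqrt n\,c=s_n-\sqrt n\{h_n'(\beta^{**})+c\}=s_n+\mathrm o(1).\tag{3}$$

For large $n$, the function $F_n$ is strictly convex on $\mathcal K$. Let $\hat\beta$ be its minimizer over $\mathcal K$, and put $u_n=\sqrt n(\hat\beta-\beta^{**})$. Bounding $h_n$ from below by Taylor's theorem and (P1), and the penalty by $c^{\mathrm T}\beta$, we get

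$$0\ge n\{F_n(\hat\beta)-F_n(\beta^{**})\}\ge\frac\kappa2|u_n|^2-t_n^{\mathrm T}u_n.\tag{4}$$

Hence $|u_n|\le2|t_n|/\kappa=\mathrm{O_P}(1)$ by (3) and (P3). With probability tending to one, $\hat\beta$ is therefore interior to $\mathcal K$, and convexity makes it the unique minimizer over $\mathcal B$. This proves the following.

**Lemma.** *Assume (C1)–(C3). With probability tending to one, the Lasso estimator exists, is unique and equals $\hat\beta$. Moreover, $\hat\beta_\lambda-\beta^{**}=\mathrm{O_P}(1/\sqrt n)$.*

We may thus work on the event that $\hat\beta$ is interior to $\mathcal K$. On this event, (2) also holds for the pair $(\hat\beta,\hat c)$, where $\hat c=s_n/\sqrt n-h_n'(\hat\beta)$. Subtracting $c$ from $\hat c$ gives

$$w_n\equiv\sqrt n(\hat c-c)=t_n-\sqrt n\{h_n'(\hat\beta)-h_n'(\beta^{**})\}=t_n-J(\beta^{**})u_n+\mathrm{o_P}(1).\tag{5}$$

Indeed, by (P1) the last error has norm at most $|J_n(\beta^{**})-J(\beta^{**})|\,|u_n|+M|u_n|^2/\sqrt n$.

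In particular $w_n=\mathrm{O_P}(1)$, so $(\hat\beta,\hat c)$ converges in probability to $(\beta^{**},c)$. Strict inequalities for the limit are inherited by $(\hat\beta,\hat c)$ with probability tending to one, and (2) then gives

$$\begin{aligned}\beta_j^{**}\ne0&\ \Longrightarrow\ \mathrm{sgn}(\hat\beta_j)=\mathrm{sgn}(\beta_j^{**})\ \Longrightarrow\ \hat c_j=c_j\ \Longrightarrow\ w_{n,j}=0,\\ |c_j|<\lambda&\ \Longrightarrow\ |\hat c_j|<\lambda\ \Longrightarrow\ \hat\beta_j=\beta_j^{**}=0\ \Longrightarrow\ u_{n,j}=0.\end{aligned}\tag{6}$$

Let $\mathcal J^{(1)}=\{j:\beta_j^{**}=0\}$ and $\mathcal J^{(2)}=\{j:\beta_j^{**}\ne0\}$. The superscripts $(1)$, $(2)$ and $(22)$ denote the corresponding subvectors and submatrices. The inequality asserted in display (2) of Ninomiya and Kawano (2016) is

$$|c_j|<\lambda\quad\text{for all }j\in\mathcal J^{(1)}.\tag{S}$$

It says that the two cases in (6) cover all coordinates, so that $u_n^{(1)}=0$ and $w_n^{(2)}=0$ with probability tending to one. The rows of (5) indexed by $\mathcal J^{(2)}$ then read

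$$J^{(22)}(\beta^{**})u_n^{(2)}=t_n^{(2)}+\mathrm{o_P}(1).$$

Solving this equation and using (3) and (P3), we obtain the limiting distribution.

**Theorem 1.** *Assume (C1)–(C3) and (S). With probability tending to one, $\{j:\hat\beta_{\lambda,j}\ne0\}=\mathcal J^{(2)}$. In particular, $n\hat\beta_\lambda^{(1)}\xrightarrow{\mathrm p}0$. Furthermore,*

$$\begin{aligned}\sqrt n(\hat\beta_\lambda^{(2)}-\beta^{**(2)})&=J^{(22)}(\beta^{**})^{-1}\Big\{\frac1{\sqrt n}\sum_{i=1}^ng_i'^{(2)}(\beta^{**})-\sqrt n\,\lambda\,\mathrm{sgn}(\beta^{**(2)})\Big\}+\mathrm{o_P}(1)\\&\xrightarrow{\mathrm d}J^{(22)}(\beta^{**})^{-1}s^{(2)}\sim\mathrm N\big(0,\,J^{(22)}(\beta^{**})^{-1}J^{(22)}(\beta^*)J^{(22)}(\beta^{**})^{-1}\big).\end{aligned}$$

## 4. Bias evaluation

Take an independent copy of the responses, and mark the quantities computed from it with a tilde. The asymptotic bias is defined as $\mathrm E(z^{\mathrm{limit}})$, where $z^{\mathrm{limit}}$ is the limit in distribution of

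$$z_n=\sum_{i=1}^n\{g_i(\hat\beta_\lambda)-g_i(\beta^{**})\}-\sum_{i=1}^n\{\tilde g_i(\hat\beta_\lambda)-\tilde g_i(\beta^{**})\}.$$

Both samples have the same $h_n$ in (1), so it cancels and leaves the exact identity

$$z_n=(s_n-\tilde s_n)^{\mathrm T}\sqrt n(\hat\beta_\lambda-\beta^{**}).\tag{7}$$

By (P3) and independence, $(s_n,\tilde s_n)\xrightarrow{\mathrm d}(s,\tilde s)$, where $\tilde s$ is an independent copy of $s$. Theorem 1 and (3) turn (7) into

$$z_n=(s_n^{(2)}-\tilde s_n^{(2)})^{\mathrm T}J^{(22)}(\beta^{**})^{-1}s_n^{(2)}+\mathrm{o_P}(1)\xrightarrow{\mathrm d}(s^{(2)}-\tilde s^{(2)})^{\mathrm T}J^{(22)}(\beta^{**})^{-1}s^{(2)}.$$

Since $\mathrm E(s\tilde s^{\mathrm T})=0$ and $\mathrm E(ss^{\mathrm T})=J(\beta^*)$, the main theorem follows.

**Theorem 2.** *Assume (C1)–(C3) and (S). Then*

$$\mathrm E(z^{\mathrm{limit}})=\mathrm{tr}\{J^{(22)}(\beta^*)J^{(22)}(\beta^{**})^{-1}\},$$

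*where the trace is zero if $\mathcal J^{(2)}$ is empty.*

To estimate this trace, let $\hat\beta_0$ be any consistent estimator of $\beta^*$. The maximum likelihood estimator qualifies, by (4) with $\lambda=0$, $\beta^{**}=\beta^*$ and $c=0$. Let $\hat J^*$ and $\hat J^{**}$ be the submatrices of $J_n(\hat\beta_0)$ and $J_n(\hat\beta_\lambda)$ indexed by the support of $\hat\beta_\lambda$. By (P1) and Theorem 1, $\mathrm{tr}\{\hat J^*(\hat J^{**})^{-1}\}$ converges in probability to the trace in Theorem 2. This recovers the criterion of Ninomiya and Kawano (2016),

$$\mathrm{AIC}_\lambda^{\mathrm{Lasso}}=-2\sum_{i=1}^ng_i(\hat\beta_\lambda)+2\,\mathrm{tr}\{\hat J^*(\hat J^{**})^{-1}\}.$$

## 5. Extension to transition points

### 5.1. A counterexample

Let $r=p=2$, $\mathcal B=\mathbb R^2$, $X_i=I$ and $y_i\sim\mathrm N(\beta^*,I)$ with $\beta^*=(\lambda,2\lambda)^{\mathrm T}$. Conditions (C1)–(C3) hold with $h(\beta)=|\beta-\beta^*|^2/2$. We have $\beta^{**}=(0,\lambda)^{\mathrm T}$ and $c=(\lambda,\lambda)^{\mathrm T}$, so (S) fails.

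The Lasso soft-thresholds the sample mean $\beta^*+s_n/\sqrt n$. Hence $u_n=(\max(s_{n,1},0),s_{n,2})^{\mathrm T}$ with probability tending to one. By (7) the asymptotic bias is $1/2+1=3/2$, whereas the trace in Theorem 2 equals $1$.

### 5.2. The general limit

We now assume only (C1)–(C3), under which (5), (6) and (7) were derived. Write $J=J(\beta^{**})$, and define

$$\mathcal J^{(0)}=\{j:\beta_j^{**}=0,\ |c_j|=\lambda\},\qquad\mathcal C=\{v\in\mathbb R^p:\ v_j=0\text{ if }|c_j|<\lambda,\ \ c_jv_j\ge0\text{ if }j\in\mathcal J^{(0)}\}.$$

Thus (S) means that $\mathcal J^{(0)}$ is empty. Let $U(x)$ be the unique maximizer of

$$q_x(v)=2x^{\mathrm T}v-v^{\mathrm T}Jv$$

over the closed convex cone $\mathcal C$. It is the projection of $J^{-1}x$ onto $\mathcal C$ in the inner product defined by $J$. In particular, $U$ is Lipschitz.

Let $j\in\mathcal J^{(0)}$. With probability tending to one, $\hat c_j$ has the sign of $c_j$, and (2) then gives

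$$c_ju_{n,j}\ge0,\qquad c_jw_{n,j}\le0,\qquad u_{n,j}w_{n,j}=0.$$

Together with (6), these relations show that $u_n\in\mathcal C$, that $w_n^{\mathrm T}u_n=0$, and that $w_n^{\mathrm T}v\le0$ for all $v\in\mathcal C$. Put $x_n=Ju_n+w_n$. For $v\in\mathcal C$ we then have

$$q_{x_n}(v)-q_{x_n}(u_n)=2w_n^{\mathrm T}(v-u_n)-(v-u_n)^{\mathrm T}J(v-u_n)\le0,$$

so $u_n=U(x_n)$. By (3) and (5), $x_n=s_n+\mathrm{o_P}(1)$. Therefore $u_n=U(s_n)+\mathrm{o_P}(1)$, and (7) yields $z^{\mathrm{limit}}=(s-\tilde s)^{\mathrm T}U(s)$.

The function $\tau\mapsto q_s(\tau U(s))$ on $(0,\infty)$ is maximal at $\tau=1$. Differentiating there gives $s^{\mathrm T}U(s)=U(s)^{\mathrm T}JU(s)$, and so $s^{\mathrm T}U(s)=\max_{\mathcal C}q_s$. Hence $\mathrm E(z^{\mathrm{limit}})=\mathrm E(\max_{\mathcal C}q_s)$.

The cone $\mathcal C$ contains the subspace $\mathcal L=\{v:v^{(1)}=0\}$. We have $\max_{\mathcal L}q_s=s^{(2)\mathrm T}(J^{(22)})^{-1}s^{(2)}$, whose mean is the trace in Theorem 2. If (S) fails, there is some $v\in\mathcal C\setminus\mathcal L$, and $U(Jv)=v$. The open set $\{x:U(x)\notin\mathcal L\}$ is then nonempty, so the nondegenerate Gaussian vector $s$ falls in it with positive probability. On that event $\max_{\mathcal C}q_s>\max_{\mathcal L}q_s$, because the maximizer over $\mathcal C$ is unique. We have proved the following.

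**Theorem 3.** *Assume (C1)–(C3). Then $\sqrt n(\hat\beta_\lambda-\beta^{**})\xrightarrow{\mathrm d}U(s)$, and*

$$\mathrm E(z^{\mathrm{limit}})=\mathrm E\Big[\max_{v\in\mathcal C}\{2s^{\mathrm T}v-v^{\mathrm T}J(\beta^{**})v\}\Big]\ge\mathrm{tr}\{J^{(22)}(\beta^*)J^{(22)}(\beta^{**})^{-1}\}.$$

*Equality holds if and only if (S) holds. If (S) fails, then $\sqrt n\,\hat\beta_\lambda^{(1)}$, and a fortiori $n\hat\beta_\lambda^{(1)}$, does not converge to zero in probability.*

## 6. Discussion

The proof is short because it identifies the support before seeking a limiting distribution. The inactive estimates are exactly zero with probability tending to one, so they need no scale of their own, and the active estimates satisfy an asymptotically linear equation. The table lists what replaces each part of the original argument.

| Step | Ninomiya and Kawano (2016) | Present proof |
|---|---|---|
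| Convergence of $\hat\beta_\lambda$ | Convexity lemma | Inequality (4), which also gives existence and the rate |
| Limiting distribution | Two-scale process, argmin theorem and Hjort–Pollard inequality | Relations (5) and (6) |
| Bias | Two second-order expansions | Identity (7) |
| Recovery of the active set | Separate argument | Already contained in (6) |
| Derivative of $h$ | Theorems on limits of convex functions | One Taylor bound |
| Normality of the score | Verification of Lindeberg's condition | Explicit cumulant generating function |

As in the original theorem, $p$ and $\lambda$ are fixed, and the asymptotic bias is the mean of a limit in distribution. Convergence of the means themselves is a separate question, which Umezu et al. (2019) address for penalties of order $\sqrt n$.

## Appendix

### Proof of (P1)

By (C1), $\{X\beta:X\in\mathcal X,\ \beta\in\mathcal K\}$ is a compact subset of $\Theta^{\mathrm{int}}$. Hence $X^{\mathrm T}a''(X\beta)X$ and its first derivatives in $\beta$ are bounded on $\mathcal X\times\mathcal K$. Averaging over the $X_i$ and using the convexity of $\mathcal K$ gives $M$.

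On the same compact subset, the eigenvalues of $a''$ lie between two positive constants. Thus $a''(X\beta)\succeq\epsilon a''(X\beta^*)$ on $\mathcal X\times\mathcal K$ for some $\epsilon>0$. It follows that $J_n(\beta)\succeq\epsilon J_n(\beta^*)\to\epsilon J(\beta^*)\succ0$, which gives $\kappa$. ∎

### Proof of (P2)

By (C2), $h_n'(\beta^{**})=A_n'(\beta^{**})-A_n'(\beta^*)=d+\mathrm o(1/\sqrt n)$ for some vector $d$. For $\beta^{**}+v\in\mathcal K$, (P1) gives

$$|h_n(\beta^{**}+v)-h_n(\beta^{**})-h_n'(\beta^{**})^{\mathrm T}v|\le M|v|^2/2.$$

Letting $n\to\infty$ shows that $h$ is differentiable at $\beta^{**}$ with gradient $d$. ∎

### Proof of (P3)

The form of the density gives $\mathrm E\exp(\eta^{\mathrm T}y_i)=\exp\{a(X_i\beta^*+\eta)-a(X_i\beta^*)\}$. Take $\eta=X_i\alpha/\sqrt n$, with $\alpha$ in a fixed bounded set and $n$ so large that $\beta^*+\alpha/\sqrt n\in\mathcal K$. Since $h_n$ and $h_n'$ vanish at $\beta^*$, independence, Taylor's theorem and (P1) give

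$$\log\mathrm E\exp(\alpha^{\mathrm T}s_n)=nh_n(\beta^*+\alpha/\sqrt n)\to\tfrac12\alpha^{\mathrm T}J(\beta^*)\alpha.$$

Real random variables converge in distribution to $Z$ if their moment generating functions converge, on an interval around zero, to the finite moment generating function of $Z$ (Curtiss 1942). Applying this to each linear combination of the components of $s_n$ proves (P3) by the Cramér–Wold device. ∎
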